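# Sharp bounds for the infinity norm of the inverse of banded Toeplitz and near Toeplitz matrices with nonnegative symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be an $n\times n$ Toeplitz matrix whose symbol is a nonzero, nonnegative trigonometric polynomial of degree at most $m$. We prove that
$$\|T_n^{-1}\|_\infty\le Cm\,\|T_n^{-1}\|_2$$
with an absolute constant $C$, and that the order $m$ is sharp. The factor does not depend on $n$, on the entries, or on the condition number. No diagonal dominance or sign pattern is assumed.

For the Neumann-type near Toeplitz matrices $D^*D+\lambda I$, where $\lambda>0$ and $D$ is a constant-coefficient difference matrix of order $m$, the sharp order is $m\log m$. For any nonsingular matrix $\widetilde T_n$ that differs from $T_n$ in its $k\times k$ corners, the bound for $T_n^{-1}$ holds for $\widetilde T_n^{-1}$ after multiplication by $\sqrt k/\gamma$, where $\gamma$ is the smallest singular value of $T_n^{-1/2}\widetilde T_nT_n^{-1/2}$. We also treat sectorial symbols, with a factor exponential in $m$, and bound the semigroup $e^{-tT_n}$ in the infinity norm by a polynomial in $m$.

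Nonnegativity of the symbol cannot be replaced by positive definiteness of the matrix: for each fixed $m\ge4$, the ratio of the two norms can then grow like a power of $n$.

## 1 Introduction

A constant-coefficient difference scheme on a uniform grid produces a banded Toeplitz matrix, and the boundary conditions change a few entries in its corners. Matrices of this form also occur in time series analysis and in smoothing. Energy and Fourier arguments usually give the 2-norm of the inverse. Pointwise error estimates need its $\infty$-norm, which is much harder to obtain.

Consider, for example, the equation
$$\sum_{l=0}^s(-1)^lc_l\,u^{(2l)}=f(u),\qquad c_l\ge0,\quad c_s>0,$$
on an interval. The case $s=1$ includes the Fisher and Gelfand–Bratu problems. Central differences, with zero values outside the interval, give a system $T_n\boldsymbol u=f(\boldsymbol u)$ in which $T_n$ is banded Toeplitz with a nonnegative symbol. If $f$ has Lipschitz constant $L_c$, the iteration $\boldsymbol u^{k+1}=T_n^{-1}f(\boldsymbol u^k)$ satisfies
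$$\|\boldsymbol u^{k+1}-\boldsymbol u^k\|_\infty\le L_c\|T_n^{-1}\|_\infty\|\boldsymbol u^k-\boldsymbol u^{k-1}\|_\infty .$$
For $f(u)=L_cu$ the true asymptotic rate is $L_c\|T_n^{-1}\|_2$. The ratio $\|T_n^{-1}\|_\infty/\|T_n^{-1}\|_2$ therefore measures the price of a pointwise estimate. In general it can be of order $\sqrt n$.

Kurmanbek, Erlangga and Amanbek [13] bound the $\infty$-norm for tridiagonal near Toeplitz matrices with strictly diagonally dominant Toeplitz part. Their bounds come from an explicit inverse. They are close to the true norm when the inverse has a fixed sign pattern, and much less so otherwise. Particular five- and seven-diagonal families are treated in [11, 12]. For a fixed symbol and $n\to\infty$ there is an extensive theory [1], with constants depending on the symbol.

Bounds that are uniform over a class of matrices have required control of the conditioning. For a positive definite band matrix $A$, the decay estimate of Demko, Moss and Smith [6] gives $\|A^{-1}\|_\infty\le Cm\,\mathrm{cond}_2(A)^{1/2}\|A^{-1}\|_2$; see also [5]. The recent norm-controlled inversion theorem for Toeplitz operators [15] assumes that the symbol is bounded below relative to its Wiener norm. Holtz [10, Section 2.4] showed that a spectral gap does not bound the $\infty$-norm of the inverse for positive definite Toeplitz matrices of growing bandwidth.

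The closest result to ours is the inequality of Boyd and Doyle [4] for rational transfer functions (Lemma 2.1). It gives a factor $O(m)$ for doubly infinite Toeplitz matrices with positive symbol and, by factorization, $O(m^2)$ for semi-infinite ones. It does not cover finite matrices, whose symbols may vanish. We do not know of an earlier bound for finite matrices that depends on the bandwidth alone.

In this paper,
$$a(z)=\sum_{|t|\le m}a_tz^t,\qquad T_n=T_n(a)=[a_{i-j}]_{i,j=0}^{n-1},\qquad m\ge1,$$
and $a$ is not identically zero. Inequalities for $a$ refer to the unit circle $\mathbb T$. The main result, Theorem 3.5, is
$$a\ge0\quad\Longrightarrow\quad \|T_n^{-1}\|_2\le\|T_n^{-1}\|_\infty\le Cm\,\|T_n^{-1}\|_2 . \tag{1.1}$$
Thus, for all such schemes of a given width, stability in the 2-norm and in the $\infty$-norm are equivalent, uniformly in the mesh size and the coefficients. The statement includes singularly perturbed problems and schemes with no maximum principle.

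The proof needs no explicit inverse. Columns far from the corners are estimated by averaging over shifts. Near a corner we write $a=|q|^2$ and replace $q(z)$ by $q(rz)$, with $1-r$ of order $m/n$. A weighted inequality for the Riesz projection then bounds the main term and the error, each by $O(m)$.

Section 2 collects the analytic tools. Section 3 proves (1.1), its extension to sectorial symbols, and resolvent estimates. Section 4 deals with near Toeplitz matrices. Section 5 gives the examples that establish sharpness. Three technical proofs are placed in the appendices.

## 2 Preliminary results

The letters $C,c$ denote positive absolute constants, and $\int$ is the mean value over $\mathbb T$. For $y=\sum y_tz^t$, the norms $\|y\|_1,\|y\|_2$ are those of the coefficient sequence, and $\|y\|_{\mathbb T}=\max_{\mathbb T}|y|$.

We identify $\mathbb C^n$ with the space $\mathcal P_n$ of polynomials of degree less than $n$. The orthogonal projections onto $\mathcal P_n$ and onto the nonnegative powers are $P_n$ and $P_+$, and $S_k=P_{k+1}$. Thus $T_n(a)x=P_n(ax)$. If $J$ reverses the coordinates, then
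$$JT_n(a)J=T_n(a)^T=T_n(a(1/z)),$$
so $\|T_n^{-1}\|_\infty=\|T_n^{-1}\|_1$. We will estimate column sums.

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Entries of a matrix lying in distinct rows and distinct columns have absolute sum at most its nuclear norm.

A polynomial is called *stable* if it has the form $q=q(0)\prod_{k=1}^m(1-\alpha_kz)$ with $q(0)\ne0$ and $|\alpha_k|<1$. For such $q$, put
$$\nu_q=\sum_{k=1}^m\frac{1-|\alpha_k|^2}{|1-\alpha_kz|^2},\qquad \Phi_q=m-\frac{zq'}q=\sum_{k=1}^m\frac1{1-\alpha_kz}.$$
Then $2\operatorname{Re}\Phi_q=m+\nu_q$ on $\mathbb T$, and $\int\nu_q=\Phi_q(0)=m$.

The first lemma, with its proof, is essentially that of [4].

**Lemma 2.1.** *Let $y$ be a rational function without poles on $\mathbb T$, and let $H_y=[y_{i+j+1}]_{i,j\ge0}$.*

*(i) If $H_y$ has rank at most $d$, then*
$$\sum_{t\ge1}|y_t|\le2\sqrt d\,\|H_y\|_F,\qquad \|H_y\|_F^2=\sum_{t\ge1}t|y_t|^2\le d\,\|y\|_{\mathbb T}^2 .$$

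*(ii) If $y$ has degree at most $d$, then $\|y\|_1\le(2d+1)\|y\|_{\mathbb T}$.*

*Proof.* The coefficients $y_1,y_2,\dots$ fill the diagonal and the superdiagonal of $H_y$. Their absolute sum is therefore at most $2\|H_y\|_*\le2\sqrt d\|H_y\|_F$. Since $\|H_y\|_2\le\|y\|_{\mathbb T}$, Part (i) follows.

By Kronecker's theorem, the rank of $H_y$ is the number of poles of $y$ in $|z|>1$, including $\infty$. Applying Part (i) to $y(z)$ and to $y(1/z)$ gives Part (ii). ∎

**Lemma 2.2.** *Let $F=u/q$, with $q$ stable and $\deg u\le m$. Let $G$ be rational of degree at most $m$, without poles in the closed unit disc. Suppose that $\|F\|_{\mathbb T},\|G\|_{\mathbb T}\le K$.*

*(i) On $\mathbb T$ we have $|F'|\le K\nu_q$. If $F=1/q$, then $|F\Phi_q|\le2K\operatorname{Re}\Phi_q$.*

*(ii) For every $k\ge0$, the partial sum $s=S_kG$ satisfies*
$$\|F\bar s\|_1\le6mK^2+2K\Big(m\int|s|^2\nu_q\Big)^{1/2}.$$

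The first inequality in Part (i) is the known Bernstein inequality for rational functions [2].

*Proof.* The columns of $H_F$ lie in $\mathcal K=\{w/q:\deg w<m\}$. This space has the orthonormal Takenaka–Malmquist basis
$$\varphi_l=\frac{\sqrt{1-|\alpha_l|^2}}{1-\alpha_lz}\prod_{k<l}\frac{z-\bar\alpha_k}{1-\alpha_kz},\qquad \sum_{l=1}^m|\varphi_l|^2=\nu_q\ \text{ on }\mathbb T .$$
As $H_F$ is symmetric, $H_F=\sum c_{ll'}\varphi_l\varphi_{l'}^T$ with $\|[c_{ll'}]\|_2\le K$. Hence
$$|F'(z)|=\Big|\sum_{i,j}F_{i+j+1}z^{i+j}\Big|=\Big|\sum c_{ll'}\varphi_l(z)\varphi_{l'}(z)\Big|\le K\nu_q(z).$$
If $F=1/q$, then $F\Phi_q=mF+zF'$, which completes Part (i).

For Part (ii), let $y=F\bar s$. Its coefficients vanish for $t<-k$. We have $H_y=XH_F$, where $Xw=P_+(\bar sw)$ for $w\in\mathcal K$, and
$$\|X\|_F^2\le\sum_l\|\bar s\varphi_l\|_2^2=\int|s|^2\nu_q.$$
By Lemma 2.1(i), the coefficients with $t\ge1$ contribute at most the second term of the bound.

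For the $k+1$ coefficients with $-k\le t\le0$, write $y=F\bar G-F\,\overline{(G-s)}$. The first part contributes at most $(4m+1)K^2$, by Lemma 2.1(ii). The second contributes at most
$$K\sqrt{k+1}\,\|G-s\|_2\le K\Big(\sum_tt|G_t|^2\Big)^{1/2}\le\sqrt m\,K^2.\qquad∎$$

Next is a two-weight inequality in the spirit of Helson and Szegő [9].

**Lemma 2.3.** *Let $\Psi$ be analytic on the closed unit disc, with $\operatorname{Re}\Psi>0$. If $|y\Psi|\le L\operatorname{Re}\Psi$ on $\mathbb T$, then*
$$\int|P_+y|^2\operatorname{Re}\Psi\le L^2\operatorname{Re}\Psi(0).$$

*Proof.* Put $y_+=P_+y$. The function $\Psi y_+\overline{(y-y_+)}$ is analytic and vanishes at $0$, so its mean is zero. Therefore
$$\int|y_+|^2\operatorname{Re}\Psi=\operatorname{Re}\int\Psi y_+\bar y\le L\int|y_+|\operatorname{Re}\Psi .$$
Now apply the Cauchy–Schwarz inequality. ∎

For $n\ge200m^2$ we fix the parameters
$$M=\Big\lfloor\frac n{16m}\Big\rfloor,\qquad h=\frac3M,\qquad r=e^{-h}. \tag{2.1}$$
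They satisfy $mh\le1/4$ and $h\le96m/n$.

The last lemma constructs a polynomial multiple $\omega\phi$ of $q$ that is close to $1$. Constructions of this type go back to Halász (see [7, 8]) and are related to the one-sided reproducing filters of [16]. Here we also need a pointwise estimate and control of the quotient by $q$.

**Lemma 2.4.** *Let $q$ be stable and $n\ge200m^2$. Put $q_r(z)=q(rz)$, $\phi=q/q_r$ and $\Phi=\Phi_{q_r}$.*

*(i) On $\mathbb T$ we have $|\phi|\le2$ and $|1-\phi|\le C\min(1,h|\Phi|)$. Moreover, $\|1-\phi\|_2^2\le2mh$.*

*(ii) There is a polynomial $\omega$ of degree at most $n/4$, divisible by $q_r$, such that*
$$\omega\equiv1\pmod{z^M},\qquad \|\omega-1\|_1\le\frac12,\qquad \|\omega-1\|_2\le\frac C{m\sqrt n}.$$

The proof is in Appendix A.

## 3 Column sums and norms of the inverse matrix: Toeplitz case

### 3.1 Columns away from the corners

No assumption on the sign of the symbol is needed for these columns.

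**Lemma 3.1.** *If $T_n$ is nonsingular and $0\le j\le(n-1)/2$, then*
$$\|T_n^{-1}e_j\|_1\le C\Big(m+\sqrt{\frac{mn}{j+1}}\Big)\|T_n^{-1}\|_2 .$$

*Proof.* Let $G=T_n^{-1}$, scaled so that $\|G\|_2=1$.

We first bound the average column sum. Fix $s$, and let $\Pi$ project onto the coordinates with index at most $s/2$. The matrix
$$G\Pi-\Pi G=G(\Pi T_n-T_n\Pi)G$$
has rank at most $2m$ and 2-norm at most $1$. Up to sign, it contains all $G_{ik}$ with $i+k=s$ and $i\ne k$. Each antidiagonal of $G$ thus has absolute sum at most $2m+1$, and
$$\sum_{i,k}|G_{ik}|\le6mn. \tag{3.1}$$

Next, let $\mathcal V_N$ be the space of $v\in\mathbb C^N$ such that $\sum_ta_tv_{s+t}=0$ for $m\le s<N-m$. Its dimension is at most $2m$. We claim that
$$|v_j|^2\le\frac{2m}d\|v\|_2^2\qquad\text{for }v\in\mathcal V_N,\quad d=\min(j+1,N-j). \tag{3.2}$$
This is the standard argument for shift-invariant spaces [3, 16]. The orthogonal projection onto $\mathcal V_d$ has trace at most $2m$, so some diagonal entry, say in position $t_0$, is at most $2m/d$. Applying this to $(v_{j-t_0},\dots,v_{j-t_0+d-1})\in\mathcal V_d$ gives (3.2).

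Finally, let $0\le l\le n/4$ and $N=n-l$. Define the $n\times N$ matrix
$$W_{ik}=G_{i+l,k+l}-G_{ik},$$
where rows of $G$ with index at least $n$ are taken to be zero. Since $GT_n=I$, every row of $W$ lies in $\mathcal V_N$. Also $\|W\|_2\le2$ and $d\ge(j+1)/4$. Applying (3.2) to $y^*W$ for unit vectors $y$ gives $\|We_j\|_2\le C\sqrt{m/(j+1)}$. Consequently,
$$\|Ge_j\|_1\le\|Ge_{j+l}\|_1+C\sqrt{mn/(j+1)} .$$
Averaging over $l$ and using (3.1) proves the lemma. ∎

### 3.2 Columns near the corners

Assume now that $\operatorname{Re}a>0$ and that, for some stable $q_1,q_2$ and some $\Lambda\ge1$,
$$a=q_1\bar q_2,\qquad \Lambda^{-1}\operatorname{Re}a\le|q_i|^2\le\Lambda\operatorname{Re}a\quad(i=1,2). \tag{3.3}$$
For $a>0$ this is the Fejér–Riesz factorization, with $q_1=q_2$ and $\Lambda=1$. Let $\mu$ be the smallest eigenvalue of $T_n(\operatorname{Re}a)$.

In this subsection we scale so that $\mu=1$, and we assume $n\ge200m^2$. Let $\phi,\Phi,\omega$ be given by Lemma 2.4 for $q=q_1$, and put
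$$F_i(z)=\frac1{q_i(rz)},\qquad Zy=T_n^{-1}P_n(\bar q_2y).$$

**Lemma 3.2.** *The following hold:*

*(i) $\|Zy\|_2^2\le\int|Zy|^2\operatorname{Re}a\le\Lambda\|y\|_2^2$;*

*(ii) $Zg=\omega F_1g+Z\big((1-\omega\phi)g\big)$ for every polynomial $g$ of degree less than $3n/4$;*

*(iii) $\|F_i\|_{\mathbb T}\le K:=11\sqrt\Lambda$ for $i=1,2$.*

*Proof.* Let $x=Zy$. The first inequality in Part (i) holds because $\mu=1$. The second follows from
$$\int|x|^2\operatorname{Re}a=\operatorname{Re}\langle y,q_2x\rangle\le\|y\|_2\Big(\Lambda\int|x|^2\operatorname{Re}a\Big)^{1/2}.$$

For Part (ii), $x=\omega F_1g$ belongs to $\mathcal P_n$ and $q_1x=\omega\phi g$. Hence $Z(\omega\phi g)=T_n^{-1}P_n(ax)=x$.

For Part (iii), fix $\zeta\in\mathbb T$ and take $g=\sum_{t<N}(\bar\zeta z)^t$ with $N=\lfloor n/2\rfloor$. For $x=\omega F_1g$ we obtain
$$\tfrac12N|F_1(\zeta)|\le|x(\zeta)|\le\sqrt n\,\|x\|_2\le\sqrt{n\Lambda}\,\|\omega\phi g\|_2\le3\sqrt{n\Lambda N}.$$
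The same argument, with Lemma 2.4 applied to $q_2$, bounds $F_2$. ∎

Parts (i) and (ii), together with Lemma 2.4(ii), give for $\deg g<3n/4$
$$\|Zg\|_1\le\tfrac32\|F_1g\|_1+\sqrt{n\Lambda}\,\|(1-\phi)g\|_2+\frac{C\sqrt\Lambda}m\|g\|_{\mathbb T}. \tag{3.4}$$

**Lemma 3.3.** *For $0\le j\le M$,*
$$\|Zz^j\|_1\le Cm\sqrt\Lambda\qquad\text{and}\qquad\|T_n^{-1}e_j\|_1\le Cm\Lambda^2 .$$

*Proof.* The first bound follows from (3.4) with $g=z^j$, since $\|F_1\|_1\le3mK$ and $\|1-\phi\|_2\le Cm/\sqrt n$.

For the second, let $f=1/q_2$. Since $q_2S_jf=1+O(z^{j+1})$, we have $P_n(\bar q_2z^j\overline{S_jf})=z^j$. That is,
$$T_n^{-1}e_j=Z\big(z^j\overline{S_jf}\big).$$
Put $s_k=S_kF_2$. Because $f_t=r^{-t}(F_2)_t$, summation by parts gives
$$S_jf=r^{-j}s_j-\sum_{k<j}(r^{-k-1}-r^{-k})s_k .$$
The absolute values of these coefficients sum to at most $2r^{-j}\le2e^3$. It therefore suffices to bound the three terms of (3.4) by $Cm\Lambda^2$ for $g=z^j\bar s_k$, $k\le j$.

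By (3.3) and the maximum principle for $q_1/q_2$, we have $|F_2|\le\Lambda|F_1|$. Lemma 2.2(i) then shows that $y=z^k\bar F_2$ satisfies
$$|y\Phi|\le2\Lambda K\operatorname{Re}\Phi. \tag{3.5}$$
Note that $P_+y=z^k\bar s_k$.

*First term.* Lemma 2.3 with $\Psi=\Phi$ gives $\int|s_k|^2\operatorname{Re}\Phi\le4\Lambda^2K^2m$. The weight $\nu$ of the polynomial $q_1(rz)$ is at most $2\operatorname{Re}\Phi$. Hence Lemma 2.2(ii) yields
$$\|F_1\bar s_k\|_1\le Cm\Lambda K^2\le Cm\Lambda^2.$$

*Second term.* Take $\Psi=h\Phi/(1+h\Phi)$. From $1/\Psi=1+1/(h\Phi)$ we see that
$$|\arg\Psi|\le|\arg\Phi|,\qquad \operatorname{Re}\Psi\ge|\Psi|^2\ge\tfrac14\min(1,h|\Phi|)^2 .$$
The first inequality shows that (3.5) also holds with $\Psi$ in place of $\Phi$. The second, with Lemma 2.4(i), gives $|1-\phi|^2\le C\operatorname{Re}\Psi$. As $\Psi(0)\le mh$, Lemma 2.3 implies
$$\|(1-\phi)\bar s_k\|_2^2\le C\Lambda^2K^2mh\le C\Lambda^3m^2/n .$$

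*Third term.* By Lemma 2.1(ii), $\|g\|_{\mathbb T}\le\|F_2\|_1\le3mK$. ∎

### 3.3 Norms of the inverse matrix

**Lemma 3.4.** *Under (3.3), for every $n$, we have $\|T_n^{-1}\|_\infty\le Cm\Lambda^2/\mu$.*

*Proof.* Scale so that $\mu=1$. Then $\|T_n^{-1}\|_2\le1$. If $n<200m^2$, use $\|T_n^{-1}\|_1\le\sqrt n$.

Otherwise, Lemma 3.3 covers the columns $j\le M$. Lemma 3.1 covers $M<j\le(n-1)/2$, where $mn/(j+1)\le16m^2$. The remaining columns are handled by passing to $JT_nJ$, whose symbol satisfies (3.3) with the same $\Lambda$ and $\mu$. ∎

If $a$ takes no value in $(-\infty,0]$, put $\ell=\log a$ and
$$q_1=\exp\Big(\frac{\ell_0}2+\sum_{t>0}\ell_tz^t\Big),\qquad q_2=\exp\Big(\frac{\bar\ell_0}2+\sum_{t>0}\bar\ell_{-t}z^t\Big). \tag{3.6}$$
Then $a=q_1\bar q_2$. Both factors are stable polynomials, since $q_1=a/\bar q_2$ and $q_2=\bar a/\bar q_1$ contain no power above $z^m$.

**Theorem 3.5 (Upper bound for Toeplitz matrices).** *Let $a\not\equiv0$ have degree at most $m$, and let $n\ge1$.*

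*(i) If $a\ge0$, then*
$$\|T_n^{-1}\|_2\le\|T_n^{-1}\|_\infty\le Cm\,\|T_n^{-1}\|_2 .$$

*(ii) If $\operatorname{Re}a\ge0$ and $|\operatorname{Im}a|\le\kappa\operatorname{Re}a$, then the same holds with $Cm$ replaced by $Cm(1+\kappa)^{40m}$.*

*Proof.* Part (i) is the case $\kappa=0$. The matrix $H=T_n(\operatorname{Re}a)$ is positive definite, so $T_n$ is nonsingular. The lower bound follows from $\|X\|_2^2\le\|X\|_1\|X\|_\infty$. For the upper bound, we may replace $a$ by $a+\varepsilon$ and assume $\operatorname{Re}a>0$.

Put $R=\operatorname{Im}a/\operatorname{Re}a$ and
$$\vartheta=\arg a=\int_0^1\frac R{1+s^2R^2}\,ds .$$
The integrand is a rational function of $z$ of degree at most $4m$. On $\mathbb T$ it is bounded by $\min(\kappa,1/(2s))\le2\kappa/(1+s\kappa)$. Lemma 2.1(ii) gives $\|\vartheta\|_1\le18m\log(1+\kappa)$.

The factors (3.6) satisfy $|q_1q_2|=|a|$ and
$$\log|q_1/q_2|=i\sum_t\operatorname{sgn}(t)\,\vartheta_tz^t .$$
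Thus (3.3) holds with $\Lambda=(1+\kappa)^{18m+1}$.

Finally, $T_n=H^{1/2}(I+iB)H^{1/2}$ with $B$ Hermitian and $\|B\|_2\le\kappa$. The Hermitian part of $T_n^{-1}$ is $H^{-1/2}(I+B^2)^{-1}H^{-1/2}$. Hence $1/\mu\le(1+\kappa^2)\|T_n^{-1}\|_2$, and Lemma 3.4 applies. ∎

By Riesz–Thorin interpolation, the upper bounds hold in every $\ell^p$ operator norm, $1\le p\le\infty$.

For complex shifts of a nonnegative symbol, $\Lambda$ is only polynomial in $m$. This follows from the next lemma, which is proved in Appendix B.

**Lemma 3.6.** *Let $a\ge0$, $\lambda\ne0$ and $|\arg\lambda|\le3\pi/4$. The factors (3.6) of $a+\lambda$ satisfy $|q_1/q_2|^{\pm1}\le Cm^C$ on $\mathbb T$.*

**Theorem 3.7 (Resolvent and semigroup).** *Let $a\ge0$, $a\not\equiv0$, and let $\mu$ be the smallest eigenvalue of $T_n$. For $\lambda\ne0$ with $|\arg\lambda|\le3\pi/4$, and for $t\ge0$,*
$$\|(T_n+\lambda I)^{-1}\|_\infty\le\frac{Cm^C}{|\lambda|+\mu},\qquad \|e^{-tT_n}\|_\infty\le\frac{Cm^C}{(1+\mu t)^2}.$$

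*Proof.* Let $\psi=\arg\lambda$. The symbol $e^{-i\psi/2}(a+\lambda)$ has real part $(a+|\lambda|)\cos(\psi/2)$, which is at least one third of its modulus. By Lemma 3.6 it satisfies (3.3) with $\Lambda\le Cm^C$. Lemma 3.4 gives the first bound.

For $t>0$, write
$$e^{-tT_n}=\frac1{2\pi i}\int_\Gamma e^{t\lambda}(T_n+\lambda I)^{-1}d\lambda,$$
where $\Gamma$ is the boundary of $\{|\lambda|>1/t,\ |\arg\lambda|<3\pi/4\}$. Since $\int_\Gamma|e^{t\lambda}||d\lambda|\le C/t$, we get $\|e^{-tT_n}\|_\infty\le Cm^C/(1+\mu t)$. Apply this at time $t/2$ and square. ∎

This also covers separable schemes on boxes in $d$ dimensions. Let $A$ be the Kronecker sum of $d$ matrices $T^{(i)}$ as in Theorem 3.7, with smallest eigenvalues $\mu_i$. Then $A^{-1}=\int_0^\infty\bigotimes_ie^{-tT^{(i)}}dt$ and $\prod(1+\mu_it)\ge1+t\sum\mu_i$. Therefore
$$\|A^{-1}\|_\infty\le(Cm^C)^d\,\|A^{-1}\|_2 .$$

## 4 Column sums and norms of the inverse matrix: near Toeplitz case

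### 4.1 General corners

Let $1\le k<n/2$ and $\mathcal B=\{0,\dots,k-1\}\cup\{n-k,\dots,n-1\}$. We consider
$$\widetilde T_n=T_n+E,\qquad E_{ij}=0\ \text{ unless }i,j\in\mathcal B .$$
The entries of $E$ in the four corners are arbitrary complex numbers.

**Theorem 4.1 (Upper bound for general corners).** *Let $a\ge0$, $a\not\equiv0$, and let $\widetilde T_n$ be nonsingular. If $\gamma$ is the smallest singular value of $T_n^{-1/2}\widetilde T_nT_n^{-1/2}$, then*
$$\|\widetilde T_n^{-1}\|_\infty\le\frac{Cm\sqrt k}\gamma\,\|T_n^{-1}\|_2 .$$

*Proof.* By continuity and scaling, assume that $a=|q|^2$ with $q$ stable and that $\mu=1$. Since $\widetilde T_n^*$ satisfies the same hypotheses, it suffices to bound column sums. Note that $\gamma\le1$, because $E$ is singular.

Let $w=(\widetilde T_n^{-1}-T_n^{-1})e_j$. Then $T_nw=-E\widetilde T_n^{-1}e_j$ is supported in $\mathcal B$, and
$$\|T_n^{1/2}w\|_2\le(1+1/\gamma)\|T_n^{-1/2}e_j\|_2\le2/\gamma.$$
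In view of Theorem 3.5, it remains to show that
$$\|w\|_1\le Cm\sqrt k\,\|T_n^{1/2}w\|_2. \tag{4.1}$$
This is immediate if $n<800km^2$. Assume $n\ge800km^2$, so that $k\le M$ and $2kmh\le1/4$. We use the notation of Section 3.2 with $q_1=q_2=q$.

Choose $s\in\mathbb C^n$ with entries of modulus one and $\langle w,s\rangle=\|w\|_1$, and put $u=T_n^{-1}s$. For $t<k$, Lemma 3.3 gives
$$|(qu)_t|=|\langle s,Zz^t\rangle|\le Cm.$$
By Lemma 2.4,
$$\|P_k(1-\omega\phi)\|_1=\|P_k(1-\phi)\|_1\le\sqrt{2kmh}\le\tfrac12 .$$
Hence the triangular system $P_k(\omega\phi g)=P_k(qu)$ has a solution $g\in\mathcal P_k$ with $\|g\|_2\le Cm\sqrt k$.

The vector $u_L=\omega F_1g$ agrees with $u$ in the first $k$ coordinates and vanishes in the last $k$. Moreover,
$$\|T_n^{1/2}u_L\|_2=\|\omega\phi g\|_2\le Cm\sqrt k.$$
Reversing the coordinates gives a corresponding vector $u_R$ for the other end. Since $T_nw$ is supported in $\mathcal B$,
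$$\|w\|_1=\langle T_nw,u\rangle=\langle T_nw,u_L+u_R\rangle ,$$
and (4.1) follows by the Cauchy–Schwarz inequality. ∎

The number $\gamma$ is the stability constant of $\widetilde T_n$ in the energy norm of $T_n$. It equals $1$ whenever $E+E^*$ is positive semidefinite.

For the matrices of [13], with $T_n=\mathrm{tridiag}(-1,b,-1)$, $b>2$, and corner entries $\tilde b$,
$$\gamma=\min\Big\{1,\ \big|1+(\tilde b-b)\big((T_n^{-1})_{0,0}\pm(T_n^{-1})_{0,n-1}\big)\big|\Big\}.$$
The last two quantities vanish exactly at the two values of $\tilde b$ for which $\widetilde T_n$ is singular.

### 4.2 Neumann-type corners

For natural boundary conditions $\gamma$ can be arbitrarily small, so they need a separate argument.

Let $p\ne0$ be a polynomial of degree at most $m$, and let $Q:\mathcal P_n\to\mathcal P_{n+m}$ be multiplication by $p$. Then $D=Q^*$ is a general constant-coefficient difference matrix of order $m$. For $\lambda>0$, put
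$$A=D^*D+\lambda I .$$
This matrix agrees with $T_{n+m}(|p|^2+\lambda)$ outside its $m\times m$ corners, and $\|A^{-1}\|_2=1/\lambda$. The choice $p=1-z$ gives the tridiagonal Neumann matrix, and $p=(1-z)^m$ gives the Whittaker–Henderson smoother.

**Theorem 4.2 (Upper bound for Neumann-type corners).** *For all $p$, $n$ and $\lambda>0$,*
$$\|A^{-1}\|_\infty\le Cm\log(m+1)\,\|A^{-1}\|_2 .$$
*In particular, the orthogonal projection onto $\ker D$ has $\infty$-norm at most $Cm\log(m+1)$.*

*Proof.* The second statement follows from the first as $\lambda\to0$. For $n<200m^2$ the first is trivial, so assume $n\ge200m^2$.

Write $a=|p|^2+\lambda=|q|^2$ with $q$ stable, scale so that $\mu=1$, and use the notation of Section 3.2. We have
$$\lambda A^{-1}=I-QT_n^{-1}Q^* .$$
Reversing the coordinates replaces $p$ by $z^mp(1/z)$. It is thus enough to estimate the columns $j\le(n+m-1)/2$.

Let $F=p/q$, so that $\|F\|_{\mathbb T}\le1$, and let $g=P_+(z^j\bar F)=z^j\overline{S_jF}$. Then $P_n(\bar qg)=P_n(\bar pz^j)=Q^*e_j$. By Lemma 3.2(ii) and $pF_1=\phi F$,
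$$QT_n^{-1}Q^*e_j=pZg=Fg-(1-\omega\phi)Fg+pZ\big((1-\omega\phi)g\big).$$
Since $|p|\le|q|$, Lemma 3.2(i) and Lemma 2.4 bound each of the last two terms in the 2-norm by
$$\|(1-\omega\phi)g\|_2\le Cm\|g\|_{\mathbb T}/\sqrt n.$$
Lemma 2.2(ii) gives $\|Fg\|_1\le6m+2m\|g\|_{\mathbb T}$. The column has $n+m$ entries, so its 1-norm is at most $Cm(1+\|S_jF\|_{\mathbb T})$.

It remains to bound $S_jF$. Let $L=\lceil(j+1)/m\rceil$ and $V=L^{-1}\sum_{l=0}^{L-1}S_{j+l}F$. This de la Vallée Poussin mean has a kernel bounded by $C\min\big(j+L,\,|\theta|^{-1},\,(L\theta^2)^{-1}\big)$. Hence
$$\|V\|_{\mathbb T}\le C\log(2+j/L)\le C\log(m+1).$$
By Lemma 2.1(i),
$$\|V-S_jF\|_{\mathbb T}\le\sum_{j<t<j+L}|F_t|\le\sqrt{L-1}\,\sqrt{\frac m{j+1}}\le1 .\qquad∎$$

The space $\ker D$ can be the span of any $m$ distinct exponentials sampled on a uniform grid. Theorem 4.2 thus bounds the Lebesgue constant of least-squares fitting by exponential sums, with no separation condition on the exponents.

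## 5 Examples and sharpness

**Theorem 5.1.** *For $m\ge4$, the supremum of $\|T_n^{-1}\|_\infty/\|T_n^{-1}\|_2$ over all $n$ and all positive symbols of degree at most $m$ with real coefficients is at least $\lfloor m/2\rfloor-1$.*

*Proof.* Let $a>0$. The middle column of $T_n^{-1}$, recentred, is a Galerkin approximation to $1/a$ and converges to it in $\ell^2$. Also $\|T_n^{-1}\|_2\le1/\min a$. The supremum is therefore at least $\|1/a\|_1\min a$. We choose $a$ so that $1/a$ has many peaks of equal height and very different widths.

Let $d=\lfloor m/2\rfloor$, $\zeta_k=ie^{i\delta^k}$ for $1\le k\le d$, and $\mathcal Z=\{\zeta_k,\bar\zeta_k:1\le k\le d\}$. Put
$$w_\zeta=\prod_{\eta\in\mathcal Z\setminus\{\zeta\}}|\zeta-\eta|^{-1}.$$
As $\delta\to0$, we have $w_{\zeta_k}\sim2^{-d}\delta^{-N_k}$, where $N_k=\sum_{l\ne k}\min(k,l)$ and $N_{k+1}-N_k=d-k-1$. Given $L>1$, fix $\delta$ so that $w_{\zeta_{k+1}}>L^2w_{\zeta_k}$ for $k\le d-2$. Define
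$$a=\varepsilon^{-2}\prod_{\zeta\in\mathcal Z}|1-\alpha_\zeta z|^2,\qquad \alpha_\zeta=(1-\varepsilon w_\zeta)\bar\zeta .$$
This symbol has real coefficients, and $\min a\to1$ as $\varepsilon\to0$. Partial fractions give, for $t\ge0$,
$$(1/a)_t=\sum_\zeta c_\zeta\alpha_\zeta^t,\qquad c_\zeta=\tfrac12\varepsilon w_\zeta(1+o(1)).$$
The sets $I_k=\{t:1/L\le\varepsilon w_{\zeta_k}t\le L\}$, $k\le d-1$, are disjoint. Moreover,
$$\sum_{t\in I_k}\zeta_k^t\,(1/a)_t\to\tfrac12(e^{-1/L}-e^{-L}),$$
since each term with $\zeta\ne\zeta_k$ contributes a geometric sum of size $O(\varepsilon)$. Counting negative $t$ as well, we obtain $\liminf\|1/a\|_1\ge(d-1)(e^{-1/L}-e^{-L})$. Let $L\to\infty$. ∎

**Theorem 5.2.** *The supremum of $\|A^{-1}\|_\infty/\|A^{-1}\|_2$ over the matrices of Theorem 4.2 is at least $cm\log(m+1)$.*

*Proof.* Let $B$ be a Blaschke product of degree $m$, and let $p$ be its numerator. As $\lambda\to0$, the matrix $I-\lambda A^{-1}$ tends to the orthogonal projection onto $p\mathcal P_n$. As $n\to\infty$, these spaces increase to a dense subspace of $BH^2$, where $H^2$ is the Hardy space. The projection of $z^j$ therefore tends to $BP_+(z^j\bar B)$. The supremum is thus at least $\|B\,\overline{S_jB}\|_1-1$.

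Take $j=\lfloor m/2\rfloor$. Landau [14] showed that there is a Blaschke product $B_0$ of degree $j$ with
$$S_jB_0(1)=\sum_{t=0}^j\binom{-1/2}t^2\ge c\log(j+2).$$
We multiply it by $m-j$ factors of the form
$$b_\varepsilon=\frac{1-\varepsilon-z}{1-(1-\varepsilon)z}=1-\varepsilon-\tau_\varepsilon,\qquad \tau_\varepsilon=\varepsilon(2-\varepsilon)\sum_{t\ge1}(1-\varepsilon)^{t-1}z^t .$$
As $\varepsilon\to0$, the coefficients of $\tau_\varepsilon$ tend to zero, $\|\tau_\varepsilon\|_1\to2$, and $\|\tau_\varepsilon y-y(1)\tau_\varepsilon\|_1\to0$ for every summable $y$. Hence $\|b_\varepsilon y\|_1\to\|y\|_1+2|y(1)|$. Also $S_j(b_\varepsilon B)\to S_jB$.

Choosing the parameters one after another, each new factor increases $\|B\,\overline{S_jB}\|_1$ by an amount arbitrarily close to $2S_jB_0(1)$. The total increase is at least $cm\log(m+1)$. ∎

The next result shows that the hypothesis of Theorem 3.5 has to be placed on the symbol. Its exponent tends to the trivial limit $1/2$ as $m$ grows. The proof is in Appendix C.

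**Theorem 5.3.** *Fix $m\ge4$. There is $c_m>0$ such that, for every large $n$, some real symmetric positive definite matrix $T_n(a)$, with $a$ of degree $m$, satisfies*
$$\|T_n^{-1}\|_\infty\ge c_m\,n^{\frac12-\frac3{4m-6}}\,\|T_n^{-1}\|_2 .$$

Nor can (1.1) hold for all positive definite choices of the corners. Let $D$ be the $(n-1)\times n$ bidiagonal matrix with first row $(n^{-1/2},-1,0,\dots)$ and stencil $(1,-1)$ in the other rows. Then $D^TD+\varepsilon I$ differs from $\mathrm{tridiag}(-1,2+\varepsilon,-1)$ only in its $2\times2$ corners. The kernel of $D$ is spanned by $v=(\sqrt n,1,\dots,1)^T$. As $\varepsilon\to0$, the ratio of the two norms of the inverse tends to $\|v\|_1\|v\|_\infty/\|v\|_2^2\ge\sqrt n/2$.

## 6 Conclusion

For a banded Toeplitz matrix with nonnegative symbol, the smallest eigenvalue determines the $\infty$-norm of the inverse up to a factor whose worst-case order is exactly $m$. With Neumann-type corners the worst-case order is exactly $m\log m$. General corners are controlled by their stability constant in the energy norm. For the fixed-point iteration of Section 1, the condition $CmL_c\|T_n^{-1}\|_2<1$ therefore guarantees contraction in the $\infty$-norm on every grid.

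We have not optimized the absolute constants, and we do not claim that the dependence on $m$ in Theorems 3.5(ii) and 3.7 is sharp. It would be interesting to know whether the semigroup bound is also linear in $m$, and to extend the results to block symbols.

## Appendix A. Proof of Lemma 2.4

For $|w|\le1$ we have $|1-w|/|1-rw|\le2/(1+r)\le e^{h/2}$. Hence $|\phi|\le e^{mh/2}\le2$. Since $\phi(0)=1$,
$$\|1-\phi\|_2^2=\|\phi\|_2^2-1\le e^{mh}-1\le2mh .$$

Write $\phi=\prod(1-u_k)$ with $u_k=(1-r)\alpha_kz/(1-r\alpha_kz)$. As $\operatorname{Re}\Phi\ge m/2$, we have $|\Phi-m|\le|\Phi|$. Thus, on $\mathbb T$,
$$\Big|\sum u_k\Big|=\frac{1-r}r|\Phi-m|\le2h|\Phi|,\qquad \sum|u_k|^2\le\frac{(1-r)^2}{1-r^2}\,\nu_{q_r}\le2h|\Phi| .$$
Where $h|\Phi|\le1/8$, all $|u_k|$ are at most $1/2$. There $|\sum\log(1-u_k)|\le4h|\Phi|$, and so $|1-\phi|\le8h|\Phi|$. Elsewhere we use $|1-\phi|\le3$. This proves Part (i).

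For Part (ii), let $M\le L<2M$ and
$$\pi_L(w)=\prod_{k=1}^m\big(1-(r\alpha_k)^Lw\big),\qquad \sigma_L=\pi_L\cdot S_m(1/\pi_L)=1+\sum_{t=m+1}^{2m}c_{L,t}w^t .$$
We have $|r\alpha_k|^L\le e^{-3}<1/12$. The coefficients of $\sigma_L$ are therefore dominated by those of $(1+w/12)^m(1-w/12)^{-m}$. Evaluating this majorant at $w=6$ gives $|c_{L,t}|\le3^m6^{-t}$. Define
$$\omega(z)=\frac1M\sum_{L=M}^{2M-1}\sigma_L(z^L).$$
Each $\pi_L(z^L)$ is divisible by $q_r$, and hence so is $\omega$. Also $\deg\omega\le4mM\le n/4$, $\omega\equiv1\pmod{z^M}$, and
$$\|\omega-1\|_1\le\sum_{t>m}3^m6^{-t}=2^{-m}/5.$$
For fixed $t$ the exponents $Lt$ are distinct. Consequently,
$$\|\omega-1\|_2\le M^{-1/2}\sum_{t>m}3^m6^{-t}\le2^{-m}\sqrt{32m/n}\le\frac C{m\sqrt n}.\qquad∎$$

## Appendix B. Proof of Lemma 3.6

Scale so that $|\lambda|=1$. For $\zeta\in\Omega=\mathbb C\setminus(-\infty,0]$, let $w_\zeta$ be the first factor (3.6) of $a+\zeta$. The second factor is then $w_{\bar\zeta}$. Put
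$$\chi=\log w_\lambda-\log w_{\bar\lambda},\qquad \Theta_\zeta=\Phi_{w_\zeta}.$$
The function $\chi$ is analytic on the closed disc, $\operatorname{Re}\chi(0)=0$, and $\operatorname{Im}\chi=\arg(a+\lambda)$ on $\mathbb T$. We must bound $\operatorname{Re}\chi$.

For fixed $z\in\mathbb T$, the map $\zeta\mapsto\Theta_\zeta(z)$ is analytic in $\Omega$ and has positive real part. By Schwarz's lemma, $|\Theta_\zeta-\Theta_1|\le C\operatorname{Re}\Theta_1$ on the arc $|\zeta|=1$, $|\arg\zeta|\le3\pi/4$. Hence
$$|\chi'|=|\Theta_\lambda-\Theta_{\bar\lambda}|\le C\operatorname{Re}\Theta_1\quad\text{on }\mathbb T. \tag{B.1}$$

Lemma 2.2(i), applied to $F=1/w_1$ with $K=1$, gives $|\Theta_1|\le2(1+a)^{1/2}\operatorname{Re}\Theta_1$. On the other hand, $|\operatorname{Im}\chi|\le C/(1+a)$. For a small absolute constant $s>0$ it follows that
$$\operatorname{Re}\big(\Theta_1e^{\pm s\chi}\big)\ge e^{\pm s\operatorname{Re}\chi}\big(\operatorname{Re}\Theta_1-s|\Theta_1||\operatorname{Im}\chi|\big)\ge\tfrac12e^{\pm s\operatorname{Re}\chi}\operatorname{Re}\Theta_1 .$$
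The mean of the left side is $\operatorname{Re}(me^{\pm s\chi(0)})\le m$. Together with (B.1), this shows that $e^{\pm s\operatorname{Re}\chi}$ has total variation at most $Cm$ on $\mathbb T$. It equals $1$ somewhere, since $\operatorname{Re}\chi$ has mean zero. Therefore $e^{|\operatorname{Re}\chi|}\le(Cm)^{1/s}$. ∎

## Appendix C. Proof of Theorem 5.3

In this appendix, constants may depend on $m$, and $n\to\infty$. Put
$$k=m-1\ge3,\qquad L=n^{3/(2k-1)},\qquad \rho=1-1/L,\qquad q=(1+\rho z)^k,\qquad N=n+k .$$
Let $\Delta=T_N(|1-z|^2)$. Its two lowest eigenvalues satisfy $\lambda_1\sim\pi^2/n^2$ and $\lambda_2\sim4\lambda_1$. Its lowest eigenvector is $w^0_t=\sin(\pi(t+1)/(N+1))$.

Let $\eta$ be the minimum of the Rayleigh quotient of $\Delta$ on $q\mathcal P_n$, and set
$$a=|q|^2\big(|1-z|^2-\eta\big).$$
Since $\langle T_n(a)x,x\rangle=\langle(\Delta-\eta I)qx,qx\rangle$, the matrix $T_n(a)$ is real symmetric, positive semidefinite and singular.

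Test the quotient with $qx$, where $x_t=\sin(\pi(t+1)/(n+1))$. We have $|q|\le q(1)$ on $\mathbb T$ and $\|(q-q(1))x\|_2=O(1/n)\|x\|_2$. Hence $\eta=(1+o(1))\lambda_1$. By interlacing, the kernel of $T_n(a)$ is spanned by one real vector $v$, and $Jv=\pm v$. The gap between $\lambda_1$ and $\lambda_2$ lets us normalize $w=qv$ so that $\|w-w^0\|_2=o(\sqrt n)$.

The vector $y=(\Delta-\eta I)w$ is orthogonal to $q\mathcal P_n$. Thus $y_t=R(t)(-\rho)^{N-1-t}$ for a polynomial $R$ of degree less than $k$. This polynomial is determined by the last $k$ entries of $y$, which are $O(\sqrt n)$. It follows that, for $t\le n/2$, the entries $y_t$ are smaller than any negative power of $n$. We call such errors negligible.

Write $\eta=2-2\cos\vartheta$, with $\vartheta\sim\pi/n$. Then
$$(1-2z\cos\vartheta+z^2)\,w\equiv w_0-zy\pmod{z^N}.$$
Up to negligible errors, $w_t=\beta\sin((t+1)\vartheta)$ for $t\le n/2$, and comparison with $w^0$ shows that $\beta\to1$. The coefficients of $1/q$ grow at most polynomially. In the same range, $v_t$ is therefore, up to a negligible error, the coefficient of $z^t$ in
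$$\frac{\beta\sin\vartheta}{(1+\rho z)^k(1-2z\cos\vartheta+z^2)} .$$
By partial fractions this coefficient equals
$$\beta'\sin\big((t+1)\vartheta+O(1/n)\big)+\beta\sin\vartheta\,(-\rho)^tR_1(t).$$
Here $\beta'\to2^{-k}$, and $R_1$ is a polynomial of degree $k-1$ with bounded coefficients, whose leading coefficient tends to $1/(4(k-1)!)$.

Using $Jv=\pm v$, $L^{2k-1}=n^3$ and $L=o(n)$, we obtain
$$\|v\|_2^2\le C\big(n+L^{2k-1}/n^2\big)\le Cn,\qquad \|v\|_1\ge cn-CL^k/n\ge c'n,$$
and
$$\|v\|_\infty\ge|v_{\lfloor L\rfloor}|\ge cL^{k-1}/n-C\ge c'\sqrt{n/L}.$$

For $\varepsilon>0$ the matrix $T_n(a+\varepsilon)$ is positive definite, and $\varepsilon T_n(a+\varepsilon)^{-1}\to vv^T/\|v\|_2^2$ as $\varepsilon\to0$. The ratio of the two norms of its inverse tends to
$$\frac{\|v\|_1\|v\|_\infty}{\|v\|_2^2}\ge c\sqrt{n/L}=c\,n^{\frac12-\frac3{4m-6}} .$$
A sufficiently small $\varepsilon$ gives the required matrix. ∎
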